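# The Optimal ERP of Fixed-$b$ HAR Tests Under Nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate fixed-$b$ inference can be in the Gaussian location model when the autocovariances vary over time. The null distribution of the $t$-statistic must then be estimated. For small $b$, Casini (2024) bounded the estimation error by a quantity of larger order than $T^{-1/3}$. Under the same assumptions, and for every $b\in(0,1]$, we obtain the rate $T^{-2/5}$, which we show to be minimax. We then find the optimal error in rejection probability (ERP). Among all tests whose distance from the infeasible fixed-$b$ test is of order $T^{-\gamma}$, where $0<\gamma\le 2/5$, the smallest worst-case ERP has exact order $T^{-2+4\gamma}$. Among tests that are asymptotically equivalent to the infeasible test, an ERP of order $r_T$ is attainable if and only if $T^2r_T\to\infty$. No smoothness over time is required.

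**JEL Classification:** C12, C14, C22

**Keywords:** Dependent wild bootstrap, Fixed-$b$, HAR inference, Minimax rate, Nonstationarity, Randomization test.

## 1. Introduction

Heteroskedasticity and autocorrelation robust (HAR) tests are traditionally based on a consistent estimate of the long-run variance [see Newey and West (1987) and Andrews (1991)]. The fixed-$b$ approach instead sets the bandwidth to $bT$, where $T$ is the sample size, and uses a nonstandard reference distribution [see Kiefer, Vogelsang and Bunzel (2000) and Kiefer and Vogelsang (2005)]. Its main theoretical attraction is a small error in rejection probability (ERP). In the stationary Gaussian location model the ERP is $O(T^{-1})$ [see Jansson (2004), up to a logarithm, and Sun, Phillips and Jin (2008)]. For very smooth kernels, Zhang and Shao (2013) identified the leading term and reproduced it by a bootstrap.

These results rely on a pivotal limit, which is lost when second moments change over time. Rho and Shao (2015) and Demetrescu, Hanck and Kruse (2016) showed that a wild bootstrap restores first-order validity under time-varying volatility. Casini (2024, Theorem 4.1) allowed the whole autocovariance structure to vary and gave a rate. That theorem inserts an estimate of the local long-run variance $\Omega(u)$, with bandwidths $h_1$ and $h_2$, into the limiting distribution. It bounds the resulting Kolmogorov error by

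$$O\big((Th_1h_2)^{-1/2}\big),\qquad\text{provided}\qquad b<\Big(16\max\{1,\sup_u\Omega(u)\}\int|K|\Big)^{-1},$$

where $K$ is the kernel. For the Bartlett kernel this requires $b<1/16$. The accompanying condition $\sqrt{Th_1h_2}\,(h_1^2+h_2^2)\to0$ forces $Th_1h_2=o(T^{2/3})$, so the bound is always of larger order than $T^{-1/3}$. We know of no faster published rate for this problem, and of no lower bound.

We give matching upper and lower bounds for every $b\in(0,1]$. First, the null distribution can be estimated at rate $T^{-2/5}$, and no estimator does better. Second, the ERP can be much smaller than this estimation error, and we find how small. A question about the ERP alone would be empty, since a coin toss has exact size. We therefore ask for the smallest ERP among tests within distance $\delta$ of the infeasible test that uses the true fixed-$b$ critical value. The answer is of order

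$$(T\delta^2)^{-2}.$$

Thus the stationary rate $T^{-1}$ is attainable exactly when $\delta$ is at least of order $T^{-1/4}$. Letting $\delta$ vanish slowly gives any rate slower than $T^{-2}$, but not $T^{-2}$ itself.

The reason for the trade-off is as follows. A critical value based on $m$ lags has noise of order $(m/T)^{1/2}$ and bias of order $m^{-2}$. The noise determines the distance from the infeasible test, but its effect on the rejection probability can be removed. The effect of the bias cannot be removed by any test.

Several ingredients come from earlier work. The dependent wild bootstrap is due to Shao (2010), and related schemes were used under nonstationarity by Zhou (2013) and Rho and Shao (2019). Independence of block means underlies Ibragimov and Müller (2010) and the sign-change tests of Canay, Romano and Shaikh (2017). Imposing finitely many orthogonality constraints on a test is classical [see Lehmann and Romano (2005)], and Gibbs, Cherian and Candès (2025) use a related device in conformal prediction. Our lower bound is in the spirit of the bias–variance inequalities of Low (1995) and Derumigny and Schmidt-Hieber (2023). Jirak and Wu (2026) use a similar covariance perturbation to bound the accuracy of normal approximations to studentized sums. The frontier of Lazarus, Lewis and Stock (2021) addresses a different question, namely size against power for kernel and series tests under stationarity. Heinrichs and Mies (2026) recover pivotality in change-point testing by changing the statistic.

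Section 2 sets out the model. Section 3 treats estimation of the null distribution and Section 4 treats the ERP. Section 5 concludes. All proofs are in the Appendix.

## 2. HAR Testing in the Gaussian Location Model

Let
$$y_t=\beta+V_t,\quad t=1,\dots,T,\qquad V=(V_1,\dots,V_T)'\sim\mathscr N(0,\Upsilon).$$
We test $H_0:\beta=\beta_0$ against $\beta\ne\beta_0$ at level $\alpha\in(0,1/2)$, and normalize $\beta_0=0$. Let $\mathbf 1$ be the vector of ones, $A=I-\mathbf 1\mathbf 1'/T$, and $\widehat V=Ay$ the residuals. Fix $b\in(0,1]$ and let $W$ have entries $W_{st}=K((s-t)/(bT))$. The fixed-$b$ statistic is
$$t_b=t_b(y)=N/\sqrt Q,\qquad N=T^{-1/2}\mathbf 1'y,\qquad Q=T^{-1}\widehat V'W\widehat V.$$

**Assumption 2.1.** $K$ is symmetric, Lipschitz, integrable and positive semidefinite, with $K(0)=1$.

This is implied by Assumption 4.2 of Casini (2024), and it covers the Bartlett, Parzen and quadratic spectral kernels. For constants $0<\underline\omega<\overline\omega$, let $\mathcal U_T$ be the set of matrices $\Upsilon\succeq\underline\omega I$ such that
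$$\max_t\sum_s\big(1+(s-t)^2\big)|\Upsilon_{st}|\le\overline\omega.\tag{2.1}$$

**Assumption 2.2.** $\Upsilon\in\mathcal U_T$.

Variances and autocovariances may change at every date. For comparison with earlier work we also use an alternative that has no eigenvalue bound.

**Assumption 2.2′.** The sequence $\Upsilon=\Upsilon_T$ satisfies (2.1). The process $T^{-1/2}\sum_{t\le Tr}V_t$ converges weakly to a centered Gaussian process with independent increments and variance $\int_0^r\Omega(u)du$. Here $\Omega$ is bounded and almost everywhere continuous, and $\int_0^1\Omega>0$.

These are Assumptions 2.1 and 4.1 of Casini (2024), with bounded variances and a positive long-run variance made explicit.

For any $\Upsilon\succeq0$, let $F_\Upsilon(z)=\mathbb P_\Upsilon(|N|\le z\sqrt Q)$, $z\ge0$, be the null distribution function of $|t_b|$. Let $z_\Upsilon$ be its $1-\alpha$ quantile. The *infeasible fixed-$b$ test* is
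$$\psi_\Upsilon=\mathbb 1\{|t_b|>z_\Upsilon\}.$$

All statements are for sufficiently large $T$. Positive constants $c$ and $C$ may change from line to line. They depend only on $K,b,\alpha,\underline\omega,\overline\omega$ and on any fixed parameters named in the statement. Under Assumption 2.2′ they may also depend on the sequence $\Upsilon_T$.

## 3. Estimation of the Fixed-$b$ Null Distribution

The distribution $F_\Upsilon$ depends on the local autocovariances only through weighted averages over the sample. Estimating it therefore requires no smoothing over time. Let $K_{\rm P}$ be the Parzen kernel and, for $1\le m\le T$, put
$$\widehat\Upsilon_{st}=K_{\rm P}\big((s-t)/m\big)\widehat V_s\widehat V_t.$$
This matrix is positive semidefinite. The estimator $F_{\widehat\Upsilon}$ is the dependent wild bootstrap distribution with Gaussian multipliers. It is simulated by recomputing $|t_b|$ from the series $\widehat V_tu_t^*$, where $u^*$ is centered Gaussian with covariances $K_{\rm P}((s-t)/m)$.

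**Theorem 3.1.** *Let Assumption 2.1 and either Assumption 2.2 or Assumption 2.2′ hold. For every $b\in(0,1]$, every $\beta$ and $1\le m\le T$,*

*(i)* $\;\mathbb E\sup_z|F_{\widehat\Upsilon}(z)-F_\Upsilon(z)|\le C\big(m^{-2}+(m/T)^{1/2}\big)$;

*(ii)* $\;\sup_z|\mathbb EF_{\widehat\Upsilon}(z)-F_\Upsilon(z)|\le C\big(m^{-2}+m/T\big)$.

The probability that appears in Theorem 4.1 of Casini (2024) can be read conditionally on the data or unconditionally. Part (i) corresponds to the first reading and gives $T^{-2/5}$ with $m\asymp T^{1/5}$. Part (ii) corresponds to the second and gives $T^{-2/3}$ with $m\asymp T^{1/3}$. In both cases the rate improves by a power of $T$ and the restriction on $b$ disappears.

The lower bounds require the class to allow enough variation over time. Let $\Lambda_0=\Lambda_0(K,b,\alpha)$ be the constant in Lemma A.5.

**Theorem 3.2.** *Let Assumption 2.1 hold and $\overline\omega/\underline\omega\ge\Lambda_0$. Every estimator $\widehat F$, even one that uses the true $\beta$, satisfies*
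$$\sup_{\Upsilon\in\mathcal U_T}\mathbb P_\Upsilon\Big(\sup_z|\widehat F(z)-F_\Upsilon(z)|\ge cT^{-2/5}\Big)\ge\frac14.$$

## 4. Error in Rejection Probability

A test is a measurable function $\phi(y)\in[0,1]$, interpreted as a probability of rejection. With expectations taken under $H_0$, define
$$\mathrm{ERP}(\phi)=\sup_{\Upsilon\in\mathcal U_T}|\mathbb E_\Upsilon\phi-\alpha|,$$
$$d_\Upsilon(\phi,\psi)=\Big(\mathbb E_\Upsilon\Big[\mathbb E_\Upsilon\big(|\phi-\psi|\,\big|\,\widehat V\big)^2\Big]\Big)^{1/2},\qquad d(\phi)=\sup_{\Upsilon\in\mathcal U_T}d_\Upsilon(\phi,\psi_\Upsilon).$$
Thus $d(\phi)$ is the largest root mean square of the probability, given the residuals, that $\phi$ disagrees with the infeasible test. Since
$$d_\Upsilon(\phi,\psi)^2\le\mathbb E_\Upsilon|\phi-\psi|\le d_\Upsilon(\phi,\psi),\tag{4.1}$$
we have $d(\phi)\to0$ exactly when the two tests agree with probability tending to one, uniformly over $\mathcal U_T$. They then have the same asymptotic local power, because the likelihood ratio for $\beta=O(T^{-1/2})$ has a bounded second moment.

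We begin with the bootstrap test $\widehat\phi_m=\mathbb 1\{|t_b|>z_{\widehat\Upsilon}\}$.

**Theorem 4.1.** *Let Assumption 2.1 hold. For $1\le m\le T$,*
$$d(\widehat\phi_m)\le C\big(m^{-2}+(m/T)^{1/2}\big),\qquad \mathrm{ERP}(\widehat\phi_m)\le C\big(m^{-2}+m/T\big).$$

The best ERP given by this bound is $T^{-2/3}$. To go further we must remove the term $m/T$. Split the sample into $n$ consecutive blocks of length $m$ or $m+1$, where now $m=\lfloor T/n\rfloor$. Let $P$ be the $T\times n$ matrix whose columns are the block indicators scaled to unit length, and let $Z=P'y$. The series $PZ$ replaces each observation by its block mean. The corrected test is built in three steps.

1. Let $\widetilde\Upsilon=P\,\mathrm{diag}(Z_1^2,\dots,Z_n^2)P'$. Let $\widetilde z$ be $z_{\widetilde\Upsilon}$ rounded up to a multiple of $1/n$ and truncated at $n$. Put $\psi(Z)=\mathbb 1\{|t_b(PZ)|>\widetilde z\}$.

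2. Let $\epsilon$ be uniform on $\{\pm1\}^n$, and write $\epsilon Z$ for the coordinatewise product. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in the products $\eta_j=\epsilon_j\epsilon_{j+1}$, $j<n$. Consider the functions $g$ on $\{\pm1\}^n$ such that
$$\mathbb E_\epsilon\big[\big(\psi(\epsilon Z)-\alpha-g(\epsilon)\big)v(\epsilon)\big]=0\quad\text{for all }v\in\mathcal P_k.$$
Among those with the smallest maximum norm $\overline g_Z$, let $g_Z$ be the unique one with the smallest $L^2$ norm.

3. Put
$$\phi_{n,k}(Z)=\alpha+\frac{\psi(Z)-\alpha-g_Z(1,\dots,1)}{1+\overline g_Z/\alpha}.$$

The denominator keeps $\phi_{n,k}$ in $[0,1]$. Orthogonality to constants makes the test exact when the blocks are independent. Orthogonality to the rest of $\mathcal P_k$ removes the effect of correlation between adjacent blocks up to order $k$.

**Theorem 4.2.** *Let Assumption 2.1 hold. Fix $\tau\in(0,1)$ and an integer $k\ge2/\tau$. There is $n_0$ such that, for $n_0\le n\le T^{2(1-\tau)/3}$,*
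$$d(\phi_{n,k})\le Cn^{-1/2},\qquad\mathrm{ERP}(\phi_{n,k})\le C(n/T)^2.$$

Our main result shows that these two tests are optimal. Let
$$\mathcal E_T(\delta)=\inf\{\mathrm{ERP}(\phi):d(\phi)\le\delta\},$$
where the infimum runs over all tests and $\inf\emptyset=\infty$.

**Theorem 4.3.** *Let Assumption 2.1 hold and let $b\in(0,1]$.*

*(i) Suppose $\overline\omega/\underline\omega\ge\Lambda_0$. No test has $d(\phi)\le cT^{-2/5}$. Moreover, there is $\delta_0>0$ such that*
$$\mathcal E_T(\delta)\ge c\,(T\delta^2)^{-2}\qquad\text{for all }0<\delta\le\delta_0.$$

*(ii) Fix $\gamma_0\in(0,1/3)$. If $CT^{-2/5}\le\delta\le T^{-1/3}$ or $T^{-\gamma_0}\le\delta\le1$, then*
$$\mathcal E_T(\delta)\le C\,(T\delta^2)^{-2}.$$

In particular, $\mathcal E_T(T^{-\gamma})\asymp T^{-2+4\gamma}$ for every $\gamma\in(0,2/5)$. The same order holds at $\gamma=2/5$ when $\delta$ is a large multiple of $T^{-2/5}$.

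| Distance $\delta$ | Optimal ERP | Attained by |
|---|---|---|
| $T^{-2/5}$ (smallest possible) | $T^{-2/5}$ | $\widehat\phi_m$, $m\asymp T^{1/5}$ |
| $T^{-1/3}$ | $T^{-2/3}$ | $\widehat\phi_m$, $m\asymp T^{1/3}$ |
| $T^{-1/4}$ | $T^{-1}$ | $\phi_{n,k}$, $n\asymp T^{1/2}$ |
| $1/\log T$ | $T^{-2}\log^4T$ | $\phi_{n,k}$, $n\asymp\log^2T$ |

**Corollary 4.1.** *Let Assumption 2.1 hold, let $\overline\omega/\underline\omega\ge\Lambda_0$, and let $r_T>0$. There are tests with $d(\phi_T)\to0$ and $\mathrm{ERP}(\phi_T)=O(r_T)$ if and only if $T^2r_T\to\infty$.*

We close this section with four comments.

1. Nonstationarity does not by itself force a large ERP. Its cost is a trade-off. Under stationarity a single tabulated critical value is both close to the exact one and accurate in size. Under nonstationarity the two aims conflict.

2. Part (i) of Theorem 4.3 applies to every test, including iterated bootstraps and tests with data-driven bandwidths. For a critical value $\widehat z$ computed from the residuals, (A.5) below shows that $d_\Upsilon$ is at most a constant times the $L^4$ norm of $\widehat z-z_\Upsilon$. The theorem therefore also says that a more precise critical value entails a larger worst-case ERP.

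3. We do not use the expansion in Casini (2024). That argument takes the GLS and OLS estimators to have the same asymptotic variance. For independent errors with variances $\Omega(t/T)$, these are the harmonic and the arithmetic mean of $\Omega$, which differ unless $\Omega$ is constant. We work instead with the joint density of $N$ and $Q$.

4. The bootstrap test is simple to run. The test $\phi_{n,k}$ is randomized and involves a convex program with $2^n$ variables, so it serves to show what is attainable. The two ranges in Theorem 4.3(ii) omit sequences $\delta=T^{-1/3+o(1)}$ above $T^{-1/3}$. For those, monotonicity of $\mathcal E_T$ determines its order up to a factor $T^{o(1)}$ only.

## 5. Conclusions

In the nonstationary Gaussian location model, the fixed-$b$ null distribution can be estimated at the minimax rate $T^{-2/5}$ for every $b$. The best ERP of a test within distance $T^{-\gamma}$ of the infeasible test is of order $T^{-2+4\gamma}$. The ERP can thus be far smaller than the stationary benchmark $T^{-1}$, with no loss of asymptotic local power. We have not treated non-Gaussian errors, general regressors or finite-sample performance. A computationally cheap version of the corrected test would also be useful.

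## Appendix A. Mathematical Proofs

### A.1 Preliminary lemmas

We take $\beta=0$, so that $y=V$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Let
$$\mathcal U_T^+=\{\Upsilon:\underline\omega I/2\preceq\Upsilon\preceq2\overline\omega I\}\supset\mathcal U_T.$$

Suppose $x\sim\mathscr N(0,\Sigma)$ and $U=a_0+\sum a_{st}x_sx_t$, where $a_0$ and $a_{st}=a_{ts}$ lie in a Hilbert space. Then
$$\mathbb E|U-\mathbb EU|^2\le2\|\Sigma\|^2\sum_{s,t}|a_{st}|^2,\qquad\||U|\|_4\le3\||U|\|_2.\tag{A.1}$$
Both bounds follow coordinatewise from the scalar case. The second is Gaussian hypercontractivity [Janson (1997, Theorem 5.10)].

Define
$$L=T^{-1/2}\begin{pmatrix}\mathbf 1'\\W^{1/2}A\end{pmatrix},\qquad Ly=\begin{pmatrix}N\\Y\end{pmatrix},\qquad Q=|Y|^2.$$
The columns of $W^{1/2}$ have unit length and squared distances $2(1-W_{st})\le C|s-t|/T$. Hence the columns $\ell_t$ of $L$ satisfy
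$$|\ell_t|^2\le5/T,\qquad|\ell_s-\ell_t|^2\le C|s-t|/T^2.\tag{A.2}$$
For symmetric $\Delta$, define a Hilbert seminorm by $[\Delta]^2=\|L\Delta L'\|_F^2+(\operatorname{tr}L\Delta L')^2$. Then
$$[\Delta]\le2\|L\Delta L'\|_*\le10\|\Delta\|.\tag{A.3}$$
With $n$ blocks and $\Pi=PP'$, (A.2) gives
$$\|L(I-\Pi)\|_F^2\le C/n,\qquad[\Pi\Delta\Pi-\Delta]\le C\|\Delta\|n^{-1/2}.\tag{A.4}$$
The second bound holds because the corresponding nuclear norm is at most $2\|L(I-\Pi)\|_F\|\Delta\|\|L\|_F$.

For $\Upsilon\in\mathcal U_T^+$ we use the GLS decomposition, as in Sun, Phillips and Jin (2008). Put
$$\xi=\frac{\mathbf 1'\Upsilon^{-1}V}{(\mathbf 1'\Upsilon^{-1}\mathbf 1)^{1/2}},\qquad\sigma^2=\frac{T}{\mathbf 1'\Upsilon^{-1}\mathbf 1}\in[\underline\omega/2,2\overline\omega].$$
Then $\xi$ is standard normal and independent of $\widehat V$. Also $V=V^\perp+\sigma\xi\mathbf 1/\sqrt T$, where $V^\perp$ is a linear function of $\widehat V$. So $N=N^\perp+\sigma\xi$, and
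$$G(z):=\mathbb P(|t_b|>z\mid\widehat V)=\sum_\pm\Phi\Big(\frac{\pm N^\perp-z\sqrt Q}{\sigma}\Big),\qquad|G'|\le C\sqrt Q,\quad|G''|\le CQ.\tag{A.5}$$

Let $q\in\{1,2\}$, and let $X_i=(N_i,Y_i)\in\mathbb R\times\mathbb R^T$, $i\le q$, be jointly centered Gaussian with covariance $M$. Call $M$ *regular* if all of the following hold:

- $\operatorname{tr}M\le1/c_0$ and $\operatorname{Var}N_i\ge c_0$;
- the $J$th largest eigenvalue of each $\operatorname{Var}Y_i$ is at least $c_0$;
- when $q=2$, $\|\operatorname{Cov}(X_1,X_2)\|\le c_0/2$.

The absolute constant $J$ is fixed in the next proof, and $c_0>0$ is fixed in Lemma A.2. Let $E_i$ be the projection onto the coordinates of $Y_i$.

**Lemma A.1.** *Suppose $M_\theta=M+\theta\Delta$ is a regular covariance matrix for $\theta$ in an interval. Put $\nu=\|\Delta\|_F+\sum_i|\operatorname{tr}E_i\Delta|$. Then $(N_i,|Y_i|^2)_{i\le q}$ has a density $p_\theta$ such that*
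$$|\partial_\theta^r\partial_x^ap_\theta(x)|\le C\nu^r(1+|x|)^{-10},\qquad r\le2,\ |a|\le2.$$
*At a given covariance matrix, $\partial_\theta p_\theta$ is linear in $\Delta$.*

*Proof.* For $u,v\in\mathbb R^q$, let $\widetilde u$ have the entries $u_i$ in the coordinates of the $N_i$ and zeros elsewhere. Put $E_v=\sum v_iE_i$ and $B=M_\theta^{1/2}E_vM_\theta^{1/2}$. The characteristic function is
$$\varphi(u,v)=\det(I-2\mathrm iB)^{-1/2}\exp\Big(-\tfrac12\widetilde u'M_\theta^{1/2}(I-2\mathrm iB)^{-1}M_\theta^{1/2}\widetilde u\Big).$$

We first bound $|\varphi|$. Write $Y_i=S_ix$, where $x$ is standard normal and $S_i$ consists of rows of $M_\theta^{1/2}$. Then $B=\sum v_iS_i'S_i$. Suppose $|v_1|=\max_i|v_i|$. Take $w=S_1'a$, with $a$ in the span of the top $J$ eigenvectors of $S_1S_1'$. Then $|w|^2\le|a|^2/c_0$ and $|S_1w|\ge c_0|a|$. If $q=2$, also $|S_2w|\le c_0|a|/2$. Hence $|w'Bw|\ge c|v||w|^2$ on a $J$-dimensional space, and $B$ has $J$ singular values at least $c|v|$. Since $\|B\|\le C|v|$ and $\widetilde u'M_\theta\widetilde u\ge c|u|^2$,
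$$|\varphi|\le(1+c|v|^2)^{-J/4}\exp\Big(-\frac{c|u|^2}{1+|v|^2}\Big)\le C(1+|u|^2+|v|^2)^{-J/8}.$$

Next we bound the derivatives of $\log\varphi$. Let
$$R=(I-2\mathrm iE_vM_\theta)^{-1}=I+2\mathrm iE_vM_\theta^{1/2}(I-2\mathrm iB)^{-1}M_\theta^{1/2}.$$
Then $\|R-I\|_F\le C|v|$ and
$$\log\varphi=-\tfrac12\log\det(I-2\mathrm iE_vM_\theta)-\tfrac12\widetilde u'M_\theta R\widetilde u.$$
Differentiating the first term gives $\mathrm i\operatorname{tr}(R\,\partial(E_vM_\theta))$, and $\partial R=2\mathrm iR\,\partial(E_vM_\theta)R$. So each derivative of $\log\varphi$ is a finite sum of bilinear forms and traces of products of $R$, $E_v$, $E_i$, $M_\theta$ and $\Delta$. In a derivative of order $r$ in $\theta$, the factor $\Delta$ occurs exactly $r$ times in each term.

We bound the bilinear forms by spectral norms. In a trace with at least two factors from $\{M_\theta,\Delta\}$, we use Frobenius norms for two of them. The remaining traces are $\operatorname{tr}(RE_iM_\theta)$, $\operatorname{tr}(RE_i\Delta)$ and $\operatorname{tr}(RE_v\Delta)$, and for these we write $R=I+(R-I)$. In every case the bound is $\nu^r$ times a polynomial in $|u|+|v|$ that does not depend on $T$.

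Consequently, each derivative of $\varphi$ of order $r\le2$ in $\theta$ and at most $10$ in $(u,v)$ is bounded by $C\nu^r(1+|u|+|v|)^{J_0-J/4}$, where $J_0$ is an absolute constant. Take $J=4(J_0+10)$ and apply Fourier inversion. Linearity in $\Delta$ is clear from the formula for $\partial_\theta\log\varphi$. $\square$

Write $\dot F_\Upsilon(z;\Delta)=\partial_\theta F_{\Upsilon+\theta\Delta}(z)|_{\theta=0}$, which is linear in $\Delta$. Let $K^*(u,v)$ be the kernel $K((u-v)/b)$ on $[0,1]^2$, centered so that it integrates to zero in each argument.

**Lemma A.2.** *There are $c_0,c_1>0$ such that the following hold for $\Upsilon\in\mathcal U_T^+$, $\Upsilon_1\succeq0$ and $\Delta=\Upsilon_1-\Upsilon$.*

*(i) If $[\Delta]\le c_1$, then $L\Upsilon_1L'$ is regular, with trace at most $1/(2c_0)$. In that case, for $\theta\in[0,1]$, $z\ge0$ and $r,a\le2$,*
$$|\partial_\theta^r\partial_z^aF_{\Upsilon+\theta\Delta}(z)|\le C[\Delta]^r.$$

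*(ii) Uniformly in $z$, $|\dot F_\Upsilon(z;\Delta)|\le C[\Delta]$, $|F_{\Upsilon_1}(z)-F_\Upsilon(z)|\le C[\Delta]$, and*
$$|F_{\Upsilon_1}(z)-F_\Upsilon(z)-\dot F_\Upsilon(z;\Delta)|\le C[\Delta]^2.$$

*(iii) We have $z_\Upsilon\le C$ and $c\le F'_\Upsilon(z_\Upsilon)\le C$. Let $\lambda_\Upsilon(\Delta)=-\dot F_\Upsilon(z_\Upsilon;\Delta)/F_\Upsilon'(z_\Upsilon)$. If $[\Delta]\le c_1$, then*
$$|z_{\Upsilon_1}-z_\Upsilon-\lambda_\Upsilon(\Delta)|\le C[\Delta]^2.$$

*Parts (i) and (ii) also hold when $\Upsilon$ satisfies Assumption 2.2′.*

*Proof.* The Fourier transform of $K$ is continuous, nonnegative and positive on some interval. The transform of a nonzero $f$ supported in $[0,1]$ is analytic, so it cannot vanish on an interval. Hence
$$\iint K\big((u-v)/b\big)f(u)f(v)\,du\,dv>0.\tag{A.6}$$

Suppose first that Assumption 2.2′ holds, and write $\mathbf g=(g(t/T))_{t\le T}$. For step functions $g$ we have $T^{-1}\mathbf g'\Upsilon\mathbf g\to\int g^2\Omega$, since weak convergence of Gaussian laws implies convergence of variances. This extends to continuous $g$ because $\|\Upsilon\|\le\overline\omega$. In particular $\operatorname{Var}N\to\int\Omega>0$.

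The function $\Omega$ is bounded away from zero on some interval $I_0$. Take a $J$-dimensional space of continuous functions that are supported in $I_0$ and integrate to zero. For $f$ in this space, let $a_f=T^{-1}W^{1/2}\mathbf f$, so that $|a_f|\le\sup|f|$. Then
$$\operatorname{Var}(a_f'Y)\to\int g_f^2\,\Omega,\qquad g_f(u)=\int K^*(u,v)f(v)\,dv.$$
By (A.6), $\int fg_f>0$ for $f\neq0$, so the limit is a positive definite quadratic form in $f$. The min–max principle now bounds the $J$th eigenvalue of $\operatorname{Var}Y$ from below.

This argument applies to $\Upsilon=I$, and the bounds extend to $\mathcal U_T^+$ by comparison. Weyl's inequality and the definition of $[\Delta]$ extend them to $\Upsilon_1$ when $c_1$ is small. Since
$$F_{\Upsilon+\theta\Delta}(z)=\int_0^\infty\int_{|x|\le z\sqrt w}p_\theta(x,w)\,dx\,dw,$$
Lemma A.1 gives the derivative bounds in (i). Part (ii) follows by Taylor's theorem when $[\Delta]\le c_1$. Otherwise it follows from $0\le F\le1$ and the linearity of $\dot F$.

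For (iii), $Q$ stochastically dominates $c_0\chi_1^2$, and $Q$, $N^2$ and $(N^\perp)^2$ have bounded means. Hence $z_\Upsilon\le C$ and $\mathbb P(c\le Q\le C,\ |N^\perp|\le C)\ge1/2$. By (A.5), $F_\Upsilon'=-\mathbb EG'\ge c$ on $[0,z_\Upsilon+1]$. After reducing $c_1$, part (ii) gives $|z_{\Upsilon_1}-z_\Upsilon|\le C[\Delta]$. Now expand the identity $F_{\Upsilon_1}(z_{\Upsilon_1})=F_\Upsilon(z_\Upsilon)$ to second order, using (i). $\square$

The next lemma is used for both the upper and the lower bound on the ERP.

**Lemma A.3.** *Let $\Upsilon\in\mathcal U_T^+$, let $\phi$ and $\psi$ be tests, and put $d=d_\Upsilon(\phi,\psi)$. For every symmetric $\Delta$,*
$$\big|\partial_\theta\mathbb E_{\Upsilon+\theta\Delta}(\phi-\psi)\big|_{\theta=0}\big|\le C\big(d\|\Delta\|_F+d^{1/2}\|\Delta\|\big).$$

*Proof.* The derivative equals $\mathbb E[(\phi-\psi)S]$, with score
$$S=\tfrac12(x'Bx-\operatorname{tr}B),\qquad x=\Upsilon^{-1/2}V,\quad B=\Upsilon^{-1/2}\Delta\Upsilon^{-1/2}.\tag{A.7}$$
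Let $\Pi_0$ be the projection onto the orthogonal complement of $\Upsilon^{-1/2}\mathbf 1$. Let $S^\perp$ be defined like $S$, with $\Pi_0B\Pi_0$ in place of $B$. Then $S^\perp$ is a function of $\widehat V$ and $\|S^\perp\|_2\le C\|\Delta\|_F$. The matrix $B-\Pi_0B\Pi_0$ has rank at most two, so $\|S-S^\perp\|_2\le C\|\Delta\|$.

Conditioning on $\widehat V$ gives $|\mathbb E[(\phi-\psi)S^\perp]|\le d\|S^\perp\|_2$. For the remaining term, use the Cauchy–Schwarz inequality and $\|\phi-\psi\|_2\le d^{1/2}$, which follows from (4.1). $\square$

**Lemma A.4.** *Fix $r\ge1$. In any dimension, let $\Sigma\succeq\underline\omega I$, and let $R$ be symmetric with $\|R\|_F$ sufficiently small. The likelihood ratio of $\mathscr N(0,\Sigma+R)$ to $\mathscr N(0,\Sigma)$ can be written as*
$$1+\sum_{j\ge1}\Lambda_j(x;R),$$
*where $\Lambda_j$ is a homogeneous polynomial of degree $j$ in the entries of $R$. Under $\mathscr N(0,\Sigma)$, $\|\Lambda_j\|_r\le(C\|R\|_F)^j$.*

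*Proof.* Let $\nu_i$ be the eigenvalues of $\Sigma^{-1/2}R\Sigma^{-1/2}$. In suitable standard normal coordinates, the ratio for $\Sigma+\zeta R$ is
$$\prod_i(1+w_i)^{-1/2}\exp\Big(\frac{x_i^2w_i}{2(1+w_i)}\Big),\qquad w_i=\zeta\nu_i.$$
For small complex $w_i$, the logarithm of the $r$th absolute moment of the $i$th factor is
$$-\frac r2\log|1+w_i|-\frac12\log\Big(1-r\operatorname{Re}\frac{w_i}{1+w_i}\Big)=O(|w_i|^2).$$
So the ratio is analytic in $\zeta$ and has $L^r$ norm at most $2$ for $|\zeta|\le c/\|R\|_F$. Cauchy's formula bounds its Taylor coefficients $\Lambda_j$. $\square$

### A.2 Proof of Theorem 3.1

The estimator does not depend on $\beta$. The Parzen kernel vanishes outside $[-1,1]$ and satisfies $0\le1-K_{\rm P}(x)\le\min\{1,6x^2\}$. By (2.1), every entry of $\mathbb E\widehat V\widehat V'-\Upsilon=A\Upsilon A-\Upsilon$ is $O(1/T)$. The absolute row sums of $\mathbb E\widehat\Upsilon-\Upsilon$ are therefore $O(m^{-2}+m/T)$.

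Next, $L\widehat\Upsilon L'=\sum K_{\rm P}((s-t)/m)\,\ell_s\ell_t'\,\widehat V_s\widehat V_t$. This sum has $O(mT)$ nonzero coefficients, each with Frobenius norm and trace $O(1/T)$. Put $\rho=[\widehat\Upsilon-\Upsilon]$. From (A.3) and (A.1),
$$[\mathbb E\widehat\Upsilon-\Upsilon]\le C(m^{-2}+m/T),\qquad\|\rho\|_4\le C\big(m^{-2}+(m/T)^{1/2}\big).\tag{A.8}$$
Part (i) now follows from Lemma A.2(ii). The same lemma and the linearity of $\dot F$ give
$$|\mathbb EF_{\widehat\Upsilon}(z)-F_\Upsilon(z)|\le C[\mathbb E\widehat\Upsilon-\Upsilon]+C\,\mathbb E\rho^2,$$
which proves part (ii). $\square$

### A.3 Proof of Theorem 3.2

We first construct a family of covariance matrices along which the null distribution changes.

**Lemma A.5.** *There is $\Lambda_0=\Lambda_0(K,b,\alpha)$ such that, if $\overline\omega/\underline\omega\ge\Lambda_0$, there are constants $n_0$ and $c_3>0$ with the following property. Let $c_2>0$ be sufficiently small, $n_0\le n\le T$, $m=\lfloor T/n\rfloor$ and $\theta_n=c_2m^{-2}$. Then there are $\Upsilon_0$ and $\Delta$, with $\|\Delta\|\le\overline\omega$ and $\|\Delta\|_F\le\overline\omega\sqrt n$, such that for $0\le\theta\le\theta_n$,*
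$$\Upsilon_\theta:=\Upsilon_0+\theta\Delta\in\mathcal U_T,\qquad\dot F_{\Upsilon_\theta}(z;\Delta)\ge c_3\quad\text{for }z\in\{z_{\Upsilon_0},z_{\Upsilon_\theta}\}.$$

*Proof.* We begin by finding two diagonal covariance matrices with different critical values. The kernel $K^*$ is continuous and positive semidefinite, and it is nonzero by (A.6). Choose $u_1\in(0,1)$ with $K^*(u_1,u_1)>0$. Since $\int K^*(u_1,v)dv=0$, there is $u_2\in(0,1)$ with $K^*(u_1,u_2)<0$. Then $K^*(u_2,u_2)>0$ as well.

For a nonempty set $\mathcal S\subset\{1,2\}$ and small $h>0$, let $\Upsilon^{\mathcal S}$ be diagonal. Its $t$th entry is $1$ if $|t/T-u_i|\le h$ for some $i\in\mathcal S$, and $h^2$ otherwise. In $LV=\sum\ell_tV_t$, replace $\ell_t$ by $\ell_{\lfloor Tu_i\rfloor}$ on the $i$th interval and by zero elsewhere. By (A.2) the mean square error is $O(h^2)$. Hence, as $T\to\infty$ and then $h\to0$,
$$\frac{(N^2,Q)}{2h}\Rightarrow\Big(\Big(\sum_{i\in\mathcal S}x_i\Big)^2,\ \sum_{i,j\in\mathcal S}K^*(u_i,u_j)x_ix_j\Big),$$
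where $x_1,x_2$ are independent standard normals.

For $\mathcal S=\{i\}$ the critical value therefore tends to $z_i=K^*(u_i,u_i)^{-1/2}$. If $z_1\ne z_2$, we have the two matrices. If $z_1=z_2$, take $\mathcal S=\{1,2\}$. The limit of $(N^2-z_1^2Q)/(2h)$ is then
$$2\big(1-z_1^2K^*(u_1,u_2)\big)x_1x_2,$$
which is positive with probability $1/2>\alpha$. By Fatou's lemma the limiting rejection probability still exceeds $\alpha$ at some threshold $z>z_1$. So the critical value is eventually at least $z$. In either case there is a fixed $h$ for which two of these matrices have critical values differing by at least $c$, for all large $T$.

Put $\Lambda_0=4/h^2$. Critical values are invariant to scale, so we may rescale both matrices to have diagonal entries in $[2\underline\omega,\overline\omega/2]$. Let $H$ be their difference, so that $\|H\|\le\overline\omega$. By the mean value theorem and Lemma A.2(iii), some $\Upsilon_0$ on the segment between them has $|\dot F_{\Upsilon_0}(z_{\Upsilon_0};H)|\ge2c_3$, for a constant $c_3>0$. Choose the sign of $H$ to make this derivative positive.

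Let $\Delta=\Pi H\Pi$. It has rank at most $n$, is block diagonal, and has entries at most $\overline\omega/m$ in absolute value. This gives the norm bounds. Its weighted row sums in (2.1) are $O(m^2)$, so $\Upsilon_\theta\in\mathcal U_T$ when $c_2$ is small. Finally, (A.4) and Lemma A.2 give, for both values of $z$,
$$|\dot F_{\Upsilon_\theta}(z;\Delta)-\dot F_{\Upsilon_0}(z_{\Upsilon_0};H)|\le C(n^{-1/2}+\theta).$$
This is at most $c_3$ when $n_0$ is large and $c_2$ is small. $\square$

To prove the theorem, take $n=\lfloor T^{4/5}\rfloor$. Then $\theta_n\asymp T^{-2/5}$ and $\|\theta_n\Delta\|_F\le Cc_2$. By Lemma A.4, the laws of $y$ under $\Upsilon_0$ and $\Upsilon_{\theta_n}$ are within total variation distance $1/2$ when $c_2$ is small. By Lemma A.5, the two null distribution functions differ at $z_{\Upsilon_0}$ by at least $c_3\theta_n$. The two events on which $\widehat F(z_{\Upsilon_0})$ is at distance less than $c_3\theta_n/2$ from the respective true value are disjoint. Their complements therefore have probabilities, under the respective laws, that sum to at least $1/2$. $\square$

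### A.4 Proof of Theorem 4.1

Write $z=z_\Upsilon$, $\widehat z=z_{\widehat\Upsilon}$ and $\lambda=\lambda_\Upsilon$. Since $\widehat z$ is a function of $\widehat V$, we have $\mathbb E(\widehat\phi_m\mid\widehat V)=G(\widehat z)$. Similarly,
$$\mathbb E\big(|\widehat\phi_m-\psi_\Upsilon|\,\big|\,\widehat V\big)=|G(\widehat z)-G(z)|.$$
By (A.5) and Lemma A.2(iii),
$$|G(\widehat z)-G(z)|\le C(1+\sqrt Q)\rho,$$
$$|G(\widehat z)-G(z)-G'(z)\lambda(\widehat\Upsilon-\Upsilon)|\le C(1+Q)\rho^2.$$
These bounds also hold when $\rho>c_1$, because $0\le G\le1$. The first, together with (A.8), bounds $d(\widehat\phi_m)$. The second, together with (A.8) and $\mathbb EG(z)=\alpha$, gives
$$\mathbb E\widehat\phi_m-\alpha=\operatorname{Cov}\big(G'(z),\lambda(\widehat\Upsilon)\big)+O(m^{-2}+m/T).$$

Write $\lambda(\Delta)=\sum h_{st}\Delta_{st}$ with $h_{st}=h_{ts}$. Since $|\lambda(\Delta)|\le C[\Delta]$, (A.2) gives $|h_{st}|\le C/T$. Thus $\lambda(\widehat\Upsilon)=V'BV$, where
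$$B=A\big(h_{st}K_{\rm P}((s-t)/m)\big)_{s,t}A,\qquad\|B\|\le Cm/T.$$
This variable is a function of $\widehat V$. The score formula (A.7) therefore gives, for every $x\ge0$,
$$\operatorname{Cov}(G(x),V'BV)=\operatorname{Cov}(\mathbb 1\{|t_b|>x\},V'BV)=-2\dot F_\Upsilon(x;\Upsilon B\Upsilon).$$
Differentiate at $x=z$. By Lemma A.2(i) and (A.3), $|\operatorname{Cov}(G'(z),V'BV)|\le C\|B\|\le Cm/T$. $\square$

### A.5 Proof of Theorem 4.2

Fix $\Upsilon\in\mathcal U_T$ and write $\phi=\phi_{n,k}$. The condition on $n$ implies $\sqrt n/m\le2T^{-\tau}$.

The value $\widetilde z$ is unchanged by sign changes of $Z$. The space $\mathcal P_k$ is invariant under translations of the group $\{\pm1\}^n$. Uniqueness of $g_Z$ then gives $g_{\epsilon Z}(\epsilon')=g_Z(\epsilon\epsilon')$, and so
$$\mathbb E_\epsilon\big[(\phi(\epsilon Z)-\alpha)v(\epsilon)\big]=0\qquad\text{for all }v\in\mathcal P_k\text{ and all }Z.\tag{A.9}$$
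The test is measurable, since $g_Z$ depends only on the finitely many values $\psi(\epsilon Z)$.

**Step 1: covariance of the block sums.** Write $P'\Upsilon P=D+R_1+R_2$. Here $D$ is the diagonal part, $R_1$ contains the entries with $|i-j|=1$, and $R_2$ contains the rest. By (2.1), $\sum_{s:|s-t|\ge l}|\Upsilon_{st}|\le\overline\omega/l^2$. Summing over $t$ in a block shows that the entries of $R_1$ are $O(1/m)$ and that the absolute row sums of $R_2$ are $O(m^{-2})$. Thus
$$\|R_1\|\le C/m,\qquad\|R_2\|\le Cm^{-2},\qquad\|R_2\|_F\le C\sqrt n\,m^{-2},\qquad\|R_1\|_F+\|R_2\|_F\le CT^{-\tau}.\tag{A.10}$$

For $\theta\in[0,1]$ let $\Upsilon_\theta=\Upsilon-(1-\theta)PR_2P'\in\mathcal U_T^+$. Under $\Upsilon_\theta$, the vector $Z$ has covariance $D+R_1+\theta R_2$. Write $\mathbb E_D$ for expectation when $Z\sim\mathscr N(0,D)$.

By (A.3), (A.4) and (A.10), $[PDP'-\Upsilon]\le Cn^{-1/2}$. The columns $\overline\ell_j$ of $LP$ satisfy $|\overline\ell_j|^2\le C/n$. Put $\widetilde\rho=[\widetilde\Upsilon-\Upsilon]$. By (A.1),
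$$\|\widetilde\rho\|_4\le Cn^{-1/2}\qquad\text{under }D\text{ and under each }\Upsilon_\theta.\tag{A.11}$$
For $n\geq n_0$, Lemma A.2(iii) gives
$$|\widetilde z-z_\Upsilon|\le C\widetilde\rho+1/n\qquad\text{when }\widetilde\rho\le c_1.\tag{A.12}$$

**Step 2: the correction is small.** For an even function $f$ on $\mathbb R^n$, let $\kappa(f)$ be the $L^2$ norm of the projection of $\epsilon\mapsto f(\epsilon Z)$ onto $\mathcal P_k$. It is a function of $Z$ and a seminorm in $f$. Put $\kappa=\kappa(\psi-\alpha)\le1$.

The $\eta_j$ are independent uniform signs. A polynomial $v$ of degree at most $k$ in such signs satisfies $\|v\|_2\le e^k\|v\|_1$ [O'Donnell (2014, Theorem 9.22)]. So the functional $v\mapsto\mathbb E_\epsilon[(\psi(\epsilon Z)-\alpha)v(\epsilon)]$ on $\mathcal P_k$ has norm at most $e^k\kappa$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem gives $\overline g_Z\le e^k\kappa$. Hence
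$$|\phi-\psi|\le2\overline g_Z/\alpha\le C\kappa.\tag{A.13}$$
We now show that $\mathbb E_D\kappa^2\le C/n$.

Let $\epsilon'$ be an independent sign vector such that $\epsilon_1'$ is uniform and the products $\epsilon_j'\epsilon_{j+1}'$ are independent with mean $1/2$. Let $\widehat f(S)$ be the coefficient of $\prod_{j\in S}\eta_j$ in $f(\epsilon Z)$. Then
$$\kappa(f)^2\le2^k\sum_S2^{-|S|}\widehat f(S)^2=2^k\,\mathbb E_{\epsilon,\epsilon'}\big[f(\epsilon Z)f(\epsilon'\epsilon Z)\big].$$
For an interval $\mathcal I$, let $f_{\mathcal I}=\mathbb 1\{|t_b(PZ)|\in\mathcal I\}$ and $\overline f_{\mathcal I}=f_{\mathcal I}-\mathbb E_Df_{\mathcal I}$. Under $D$, the vectors $\epsilon Z$ and $Z$ have the same law. Therefore
$$\mathbb E_D\kappa(\overline f_{\mathcal I})^2\le2^k\,\mathbb E_{\epsilon'}\operatorname{Cov}_D\big(f_{\mathcal I}(Z),f_{\mathcal I}(\epsilon'Z)\big).\tag{A.14}$$

Fix $\epsilon'$. The vectors $X_1=LPZ$ and $X_2=LP(\epsilon'Z)$ both have covariance $LPDP'L'$, which is regular for $n\ge n_0$. Their cross-covariance is
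$$\Gamma=\sum_j\epsilon_j'D_{jj}\overline\ell_j\overline\ell_j'.$$
Suppose $\|\Gamma\|_F\le c_0/2$. Replacing $\Gamma$ by $\theta\Gamma$, with $|\theta|\le1$, gives a path of regular covariance matrices with $q=2$. Along this path, the expected product of the two indicators is even in $\theta$, since the indicators are even. At $\theta=0$ it factorizes. Lemma A.1 with $r=2$ thus bounds the covariance in (A.14) by $C\|\Gamma\|_F^2\,\mu(\mathcal I)^2$, where $\mu$ is the finite measure
$$\mu(\mathcal I)=\iint_{w>0}\mathbb 1\{|x|/\sqrt w\in\mathcal I\}(1+|x|+w)^{-5}\,dx\,dw.$$

To control $\Gamma$, put $\zeta_1=\epsilon_1'$ and $\zeta_j=\epsilon_j'-\epsilon_{j-1}'/2$. These are bounded martingale differences, and
$$\Gamma=\sum_i\zeta_i\sum_{j\ge i}2^{i-j}D_{jj}\overline\ell_j\overline\ell_j'.$$
Each inner sum has Frobenius norm $O(1/n)$, so $\mathbb E\|\Gamma\|_F^2\le C/n$. A Hilbert-space martingale with increments bounded by $a_i$ exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum a_i^2))$ [Pinelis (1994, Theorem 3.5)]. Hence $\mathbb P(\|\Gamma\|_F>c_0/2)\le2e^{-cn}$. By (A.14), under $D$,
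$$\|\kappa(\overline f_{\mathcal I})\|_2\le C\big(\mu(\mathcal I)n^{-1/2}+e^{-cn}\big).$$

Partition $(0,\infty)$ into $(n,\infty)$ and the $n^2$ intervals $(i/n,(i+1)/n]$, $0\le i<n^2$. The threshold $\widetilde z$ is an endpoint of this partition and is unchanged by sign changes. Therefore
$$\kappa\le|F_{PDP'}(\widetilde z)-(1-\alpha)|+\sum_{\mathcal I}\kappa(\overline f_{\mathcal I}).$$
The first term is at most $C(n^{-1/2}+\widetilde\rho)$, by Lemma A.2 and (A.12). The sum has $L^2$ norm at most $C(n^{-1/2}+n^2e^{-cn})$. With (A.11), this proves $\mathbb E_D\kappa^2\le C/n$.

To transfer the bound to $\Upsilon_\theta$, take $r=\max\{2,1/\tau\}$. Lemma A.4, (A.10), Hölder's inequality and $\kappa\le1$ give
$$\mathbb E_{\Upsilon_\theta}\kappa^2\le\mathbb E_D\kappa^2+CT^{-\tau}(\mathbb E_D\kappa^2)^{1-1/r}\le C/n.\tag{A.15}$$

**Step 3: distance from the infeasible test.** Work under $\Upsilon_\theta$, using its GLS decomposition. Let $Q_n$ be the value of $Q$ for the series $PZ=\Pi V$. The value of $N$ for that series is unchanged, and $|\sqrt{Q_n}-\sqrt Q|\le|L(I-\Pi)V|$. Both $Q_n$ and $L(I-\Pi)V$ are functions of $\widehat V$.

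Given $\widehat V$, the variable $\widetilde\rho$ is the norm of a vector polynomial of degree two in $\xi$. Put $\rho^*=\mathbb E(\widetilde\rho^2\mid\widehat V)^{1/2}$. Expanding the polynomial in Hermite polynomials gives $\widetilde\rho\le C\rho^*(1+\xi^2)$.

Suppose $\widetilde\rho\le c_1$ and $\psi\ne\psi_\Upsilon$. By (A.12),
$$\big||N^\perp+\sigma\xi|-z_\Upsilon\sqrt Q\big|\le|\widetilde z\sqrt{Q_n}-z_\Upsilon\sqrt Q|\le w(1+\xi^2),$$
where
$$w=C(\rho^*+1/n)\sqrt{Q_n}+C|L(I-\Pi)V|$$
is a function of $\widehat V$. Within each interval $[i,i+1]$, the values of $\xi$ satisfying this inequality have Lebesgue measure at most $Cw(1+i^2)$. Summing against the normal density shows that the conditional probability is at most $Cw$. Also $\mathbb P(\widetilde\rho>c_1\mid\widehat V)\le\rho^*/c_1$.

By (A.4) and (A.11), $\|w+\rho^*\|_2\le Cn^{-1/2}$. Combining this with (A.13) and (A.15),
$$d_{\Upsilon_\theta}(\phi,\psi_\Upsilon)\le Cn^{-1/2}\qquad\text{for all }\theta\in[0,1].\tag{A.16}$$
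Taking $\theta=1$ proves the first assertion of the theorem.

**Step 4: correlation between adjacent blocks.** Under $\Upsilon_0$, the vector $Z$ has covariance $D+R_1$. Expand its likelihood ratio relative to $\mathscr N(0,D)$ as in Lemma A.4, with $\Lambda_0(\cdot\,;R_1)\equiv1$ denoting the constant term. Since $D$ is diagonal,
$$\Lambda_j(\epsilon Z;R_1)=\Lambda_j\big(Z;\operatorname{diag}(\epsilon)R_1\operatorname{diag}(\epsilon)\big).$$
The nonzero entries of the last matrix are $\eta_i(R_1)_{i,i+1}$. So for $j\le k$, the function $\epsilon\mapsto\Lambda_j(\epsilon Z;R_1)$ belongs to $\mathcal P_k$. By (A.9) and the sign invariance of $\mathscr N(0,D)$, we get $\mathbb E_D[(\phi-\alpha)\Lambda_j]=0$ for $0\le j\le k$. Therefore
$$|\mathbb E_{\Upsilon_0}\phi-\alpha|\le\sum_{j>k}(C\|R_1\|_F)^j\le CT^{-\tau(k+1)}\le CT^{-2}.$$

**Step 5: correlation between distant blocks.** Apply Lemma A.3 at $\Upsilon_\theta$ in the direction $PR_2P'$. By (A.10), (A.16) and Lemma A.2(ii),
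$$|\partial_\theta\mathbb E_{\Upsilon_\theta}\phi|\le|\dot F_{\Upsilon_\theta}(z_\Upsilon;PR_2P')|+C\big(n^{-1/2}\|R_2\|_F+\|R_2\|\big)\le Cm^{-2}.$$
Integrating over $[0,1]$ and using Step 4 gives $|\mathbb E_\Upsilon\phi-\alpha|\le Cm^{-2}\le C(n/T)^2$. $\square$

### A.6 Proof of Theorem 4.3

**Part (i).** Let $T^{-1/2}\le\delta\le\delta_0$ and suppose $d(\phi)\le\delta$. Use the family in Lemma A.5 with $n=\lfloor c_4\delta^{-2}\rfloor$, where $c_4\le1$. At each $\theta\in[0,\theta_n]$, apply Lemma A.3 to $\phi$ and the fixed test $\psi_{\Upsilon_\theta}$. This gives
$$\partial_\theta\mathbb E_{\Upsilon_\theta}\phi\le-\dot F_{\Upsilon_\theta}(z_{\Upsilon_\theta};\Delta)+C(\delta\sqrt n+\delta^{1/2})\le-c_3+C\big(c_4^{1/2}+\delta_0^{1/2}\big).$$
Choose $c_4$ small, and then $\delta_0$ small, so that $n\ge n_0$ and the right side is at most $-c_3/2$. The rejection probabilities at the two ends of the family then differ by at least $c_3\theta_n/2$. Hence
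$$\mathrm{ERP}(\phi)\ge c_3\theta_n/4\ge c(n/T)^2\ge c(T\delta^2)^{-2}.$$

By (4.1), $\mathrm{ERP}(\phi)\le d(\phi)$. If $d(\phi)\le c_5T^{-2/5}$, the last display with $\delta=c_5T^{-2/5}$ gives $c_5\ge c\,c_5^{-4}$. This is false for small $c_5$, so no such test exists. In particular $\mathcal E_T(\delta)=\infty$ for $\delta<T^{-1/2}$.

**Part (ii).** In the first range take $m=\lfloor c_6T\delta^2\rfloor$, with $c_6$ small. If $\delta$ is at least a large multiple of $T^{-2/5}$, Theorem 4.1 gives $d(\widehat\phi_m)\le\delta$. Since $m\le T^{1/3}$, it also gives $\mathrm{ERP}(\widehat\phi_m)\le Cm^{-2}\le C(T\delta^2)^{-2}$.

In the second range choose $\tau>0$ with $(1-\tau)/3>\gamma_0$. Apply Theorem 4.2 with $k=\lceil2/\tau\rceil$ and $n=\max\{n_0,\lceil C^2\delta^{-2}\rceil\}$, where $C$ is the constant in that theorem. $\square$

### A.7 Proof of Corollary 4.1

Suppose $d(\phi_T)\to0$. Theorem 4.3(i) gives $T^2\,\mathrm{ERP}(\phi_T)\ge c\,d(\phi_T)^{-4}\to\infty$. So $\mathrm{ERP}(\phi_T)=O(r_T)$ implies $T^2r_T\to\infty$.

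Conversely, suppose $T^2r_T\to\infty$, and let $\delta_T=\max\{T^{-1/4},(T^2r_T)^{-1/4}\}$. Then $\delta_T\to0$. Theorem 4.3(ii) with $\gamma_0=1/4$ gives tests with $d(\phi_T)\le\delta_T$ and $\mathrm{ERP}(\phi_T)\le Cr_T$. $\square$
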